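# Approximating Directed and Steiner Spanning Sets in Hypergraphs within $(1+o(1))\ln k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time algorithm with performance ratio $\ln k+O(\sqrt{\ln k})$ for finding a minimum weight set of hyperarcs through which a root reaches all vertices. Weights are nonnegative, and each hyperarc has at most $k$ heads and can be traversed from any one of its tails. The leading term is optimal unless P = NP. The ratio holds against the cut relaxation. It extends to covering any intersecting family by such hyperarcs, and any uncrossable family by undirected hyperedges of size at most $k$, provided the minimal uncovered sets can be computed. Consequences include the ratio $(1+o(1))\ln t$ for node-weighted Steiner forests and quasi-bipartite directed Steiner trees with $t$ terminals, and $(1+o(1))\ln\Delta$ for weighted connected domination and minimum power broadcast in graphs of maximum degree $\Delta$.

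## 1 Introduction

In the $k$-set cover problem one has to cover a ground set, at minimum total weight, by given sets of at most $k$ elements each. The greedy algorithm has ratio $H(k)=\sum_{i=1}^k 1/i$, as shown by Chvátal [5], and Trevisan [18] proved that the ratio $\ln k-O(\ln\ln k)$ is NP-hard to achieve. Baudis, Gröpl, Hougardy, Nierhoff and Prömel [1] studied the more general problem $k$-MSS, which asks for a minimum weight *connected* spanning subhypergraph when hyperedges have size at most $k$. The decrease in the number of components is a polymatroid function, and so the greedy algorithm has ratio $H(k-1)$ (see also Wolsey [20]). Thus the requirement of connectivity does not change the leading term $\ln k$.

We show that the same is true for connectivity problems that lack this polymatroid structure. The basic example is *directed $k$-MSS*. Every hyperedge has a set of tails and at most $k$ heads, it leads from each of its tails to each of its heads, and all vertices must be reachable from a given root. An optimum branching [7] is a $k$-approximation, and greedy methods give $O(\log n)$ on $n$ vertices [2, 9, 16]. We know of no earlier ratio that is independent of $n$ and sublinear in $k$. Our algorithm has ratio

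$$\rho(k):=H(k)+5\sqrt{H(k)}+8=(1+o(1))\ln k .$$

The leading term cannot be improved unless P = NP, since $k$-set cover is the case in which the root is the only tail. The same algorithm has ratio $\rho(k)$ for Steiner forests in undirected hypergraphs with hyperedges of size at most $k$. For survivable network design in such hypergraphs, with requirements at most $R$, it yields $H(R)\rho(k)$. The earlier bounds in terms of $k$ for this problem are linear in $k$ [21, 4].

Several well-studied problems on graphs are special cases. For node-weighted Steiner trees and forests with $t$ terminals, Klein and Ravi [14] obtained the ratio $2\ln t$. Guha and Khuller [11] improved this to $(1.35+\varepsilon)\ln t$ for trees, and obtained $(1.35+\varepsilon)\ln n$ for weighted connected dominating sets. For minimum power broadcast with asymmetric costs the ratio $2+2\ln(n-1)$ is known [2], and for quasi-bipartite directed Steiner trees $2H(t)$ [9] (see also [13]). In all these cases we obtain the leading constant 1. For the Steiner problems this matches the set cover lower bound $(1-\varepsilon)\ln t$ of Dinur and Steurer [6]. These improvements are asymptotic, and for small parameters the older bounds are better. We do not know whether the term of order $\sqrt{\ln k}$, or the factor $H(R)$, is necessary.

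The algorithm runs two known procedures on one clock. The first is the primal-dual method for graphs [7, 8, 19], applied to the single arcs or edges inside the hyperedges. The second is a greedy rule that buys whole hyperedges. It is related to the spider method [14, 16, 17] and its dual analysis [12, 9]. We let the greedy rule run about $\sqrt{\ln k}$ times faster, in the spirit of cost scaling in facility location [3].

This alone does not give a bound in terms of $k$, because the dual solution can charge a hyperedge through each of its heads in turn. We therefore assign an *anchor* to a hyperedge, and buy the hyperedge as soon as it is charged away from its anchor. The main point of the analysis is that each such purchase joins two old dual sets, even in the directed case, and can be paid for by their age. Ages of inactive components have been used before by Könemann, Sadeghian and Sanità [15] for prize-collecting Steiner trees.

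Section 2 introduces the general covering problem and reduces the applications to it. Section 3 states the algorithm and the theorem, and Section 4 contains the analysis.

## 2 Cut Families and Applications

Let $V$ be a finite set and $E$ a finite set of hyperedges with weights $w:E\to\mathbb{Q}_{\ge0}$. We treat two cases together.

In the *directed case*, each $h\in E$ has a nonempty set of *tails* and a nonempty set of *heads* in $V$. Its *links* are the arcs $(u,v)$ from a tail $u$ to a head $v\ne u$. Such a link *covers* $S\subseteq V$ if $v\in S$ and $u\notin S$.

In the *undirected case*, $h$ is a nonempty subset of $V$, and each of its vertices counts both as a tail and as a head. Its links are the edges $\{u,v\}\subseteq h$. Such a link covers $S$ if it has exactly one end in $S$.

Links of different hyperedges are regarded as distinct. A hyperedge covers $S$ if one of its links does. In both cases this means that $S$ contains a head of $h$ and misses a tail of $h$.

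A family $\mathcal F$ of nonempty proper subsets of $V$ is a *cut family* if the following holds for all $A,B\in\mathcal F$.

* In the directed case, $A\cap B\ne\emptyset$ implies $A\cap B,\,A\cup B\in\mathcal F$. That is, $\mathcal F$ is *intersecting*.
* In the undirected case, $A\cap B,\,A\cup B\in\mathcal F$ or $A\setminus B,\,B\setminus A\in\mathcal F$. That is, $\mathcal F$ is *uncrossable*.

A set $X\subseteq E$ is a *spanning set* for $\mathcal F$ if every member of $\mathcal F$ is covered by some $h\in X$. We assume that $E$ is a spanning set and look for one of minimum weight. A lower bound on this weight is the value of the cut relaxation,

$$\mathrm{LP}:=\min\Big\{\sum_{h\in E}w(h)x_h \;\Big|\; x\ge0,\ \sum_{h\text{ covers }S}x_h\ge1\ \text{ for all }S\in\mathcal F\Big\}.$$

For a set $J$ of links, let $\mathcal F_J$ consist of the members of $\mathcal F$ that no link in $J$ covers. The inclusion-minimal members of $\mathcal F_J$ are the *cores* of $J$, and $\nu(J)$ is their number. The algorithm accesses $\mathcal F$ only by computing cores.

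**Directed $k$-MSS.** Let $\mathcal F$ consist of all nonempty sets that avoid the root $r$. Then $X$ is a spanning set exactly if its links make every vertex reachable from $r$. The cores of $J$ are the strong components of $(V,J)$ that avoid $r$ and have no entering arc.

In contrast to the undirected problem of [1], the function $\nu(\emptyset)-\nu(J)$ is not submodular. For $V=\{r,u,v\}$ and $J=\{(v,u)\}$, neither $(r,u)$ nor $(u,v)$ lowers $\nu$, but the two arcs together do. The next three problems reduce to directed $k$-MSS.

**Minimum power broadcast.** We are given a digraph with arc costs $c$ and a root. We must choose powers $p(u)$ of minimum sum such that the arcs with $c(u,v)\le p(u)$ make all vertices reachable. For each vertex $u$ and each cost $p$ of an arc leaving $u$, create a hyperedge of weight $p$ with tail $u$ and heads $\{v\mid c(u,v)\le p\}$. Of several hyperedges with the same tail only the heaviest is needed, so the two problems are equivalent. Here $k$ is the maximum out-degree.

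**Weighted connected dominating sets.** Let $G$ be a connected graph on at least two vertices. For each vertex $v$ create a hyperedge with the weight of $v$, with tail $v$, and with the neighbours of $v$ as heads. The spanning sets for root $r$ correspond to the connected dominating sets that contain $r$. We try all roots. Here $k$ is the maximum degree.

**Quasi-bipartite directed Steiner trees.** A root must be connected to $t$ terminals in a digraph with arc costs. The remaining vertices, the Steiner vertices, are pairwise nonadjacent. Discard arcs into the root, then Steiner vertices without outgoing arcs, and all but the cheapest among parallel arcs. Keep the arcs between non-Steiner vertices, and replace each Steiner vertex $s$ as follows.

* For every arc $(s,v)$, create a vertex $m_{sv}$, an arc $(m_{sv},v)$ of weight $c(s,v)$, and an arc $(v,m_{sv})$ of weight 0.
* For every arc $(u,s)$, create a hyperedge of weight $c(u,s)$ whose tail is $u$ and whose heads are all the vertices $m_{sv}$.

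A Steiner tree, together with all arcs $(v,m_{sv})$, gives a spanning set of the same weight. Conversely, a simple path from the root to a terminal cannot use an arc $(v,m_{sv})$, because the only way out of $m_{sv}$ leads back to $v$. So every spanning set gives a Steiner tree of no greater weight. Here $k\le t$.

**Survivable networks in hypergraphs.** We are given an undirected hypergraph and symmetric integer requirements $0\le r(u,v)\le R$. Let $f(S)$ be the largest requirement of a pair separated by $S$, or 0 if there is no such pair. Let $d_X(S)$ be the number of hyperedges in $X$ that cover $S$. We seek a minimum weight $X\subseteq E$ with $d_X\ge f$.

We use the phases $p=R,\dots,1$ of Goemans et al. [10], starting from $X=\emptyset$. At the beginning of phase $p$ we have $f-d_X\le p$, and we add to $X$ a spanning set from $E\setminus X$ for

$$\mathcal F=\{S\mid f(S)-d_X(S)=p\}.$$

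It is well known [10] that

$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A\setminus B)+f(B\setminus A)\}.$$

Since $d_X$ is symmetric and submodular, $f-d_X$ satisfies the same inequality. Hence $\mathcal F$ is uncrossable.

The members of $\mathcal F_J$ are the minimum $u$–$v$ cuts of $X\cup J$ for those pairs whose minimum cut value is $r(u,v)-p$. So the cores can be found by maximum flow computations.

If $X^*$ is an optimum solution, then $X^*\setminus X$ covers each member of $\mathcal F$ at least $p$ times. Thus $\mathrm{LP}\le w(X^*)/p$ in phase $p$, and the values of LP over all phases add up to at most $H(R)\,w(X^*)$.

**Steiner forests.** This is the case $R=1$. There is one phase, and $\nu(\emptyset)$ is the number $t$ of terminals.

The node-weighted Steiner forest problem in a graph $G$ of maximum degree $\Delta$ reduces to it. Take as vertices the edges of $G$ and a new vertex $z'$ for each terminal $z$. Each node $v$ of $G$ becomes a hyperedge of the same weight, consisting of the edges at $v$ and, if $v$ is a terminal, of $v'$. The hyperedges of a node set $U$ connect two distinct vertices $z_1',z_2'$ exactly if $G[U]$ contains a path from $z_1$ to $z_2$. All hyperedges have size at most $\Delta+1$.

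## 3 The Algorithm

Let $k\ge1$ be an integer such that

$$\text{every hyperedge has at most $k$ heads,}\qquad\text{or}\qquad \nu(\emptyset)\le k. \tag{1}$$

Put $b:=\lceil\sqrt{H(k)}\,\rceil$. The algorithm maintains a list $J$ of links, a clock $\tau$, and numbers $y_S\ge0$ for $S\in\mathcal F$, of which only the nonzero ones are stored. The *load* of a link or hyperedge $e$ is

$$y(e):=\sum_{S\text{ covered by }e}y_S.$$

We write $J+h$ for $J$ together with all links of $h$, and call $g(h):=\nu(J)-\nu(J+h)$ the *gain* of $h$. To *buy* $h$ means to append its missing links to $J$. During the run, a hyperedge $h$ may receive one of its heads as its *anchor* $a(h)$, which never changes afterwards. Unless stated otherwise, cores are those of the current $J$.

> **GREEDY PRIMAL-DUAL** $(\mathcal F,E,w)$
>
> Init: $J\leftarrow\emptyset$; $\tau\leftarrow0$; $y\leftarrow0$; no hyperedge has an anchor.
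>
> While $\nu(J)>0$, perform the first of the following steps that applies:
>
> 1. If some $h$ has $g(h)\ge1$ and $w(h)\le b\,\tau\,g(h)$, buy $h$.
> 2. If some $h$ has an anchor and covers a core that does not contain $a(h)$, buy $h$.
> 3. If a link $e$ of some $h$ covers a core and $y(e)=w(h)$, append $e$ to $J$.
> 4. If some $h$ without an anchor covers a core $C$ and $w(h)\le\tau$, let $a(h)$ be a head of $h$ in $C$.
> 5. Raise $\tau$ and the values $y_C$ of all cores $C$ at the same rate, until one of steps 1–4 applies.
>
> $Z\leftarrow J$. For each $e\in J$, from last to first: if $\nu(Z\setminus\{e\})=0$, remove $e$ from $Z$.
>
> Output the set ALG of hyperedges that have a link in $Z$.

**Theorem 1.** *Let $\mathcal F$ be an intersecting family in the directed case, or an uncrossable family in the undirected case. Suppose that $E$ is a spanning set for $\mathcal F$, that $w\ge0$, and that $k$ satisfies (1). Then* ALG *is a spanning set and*

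$$w(\mathrm{ALG})\ \le\ \rho(k)\cdot\mathrm{LP}\ =\ \Big(H(k)+5\sqrt{H(k)}+8\Big)\cdot\mathrm{LP}.$$

*The algorithm runs in polynomial time if the cores of any set of links can be computed in polynomial time.*

By the reductions of Section 2 this implies the following.

**Corollary 2.** *For nonnegative weights, the following ratios are achieved in deterministic polynomial time:*

1. *$\rho(k)$ for directed $k$-MSS;*
2. *$\rho(\Delta)$ for minimum power broadcast with out-degrees at most $\Delta$, and for weighted connected dominating sets in graphs of maximum degree $\Delta$;*
3. *$\rho(t)$ for quasi-bipartite directed Steiner trees with $t$ terminals;*
4. *$H(R)\rho(k)$ for survivable network design in undirected hypergraphs with hyperedges of size at most $k$ and requirements at most $R$;*
5. *$\rho(\min\{t,\Delta+1\})$ for node-weighted Steiner trees and forests with $t$ terminals in undirected graphs of maximum degree $\Delta$.*

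## 4 Analysis

We begin with the structure of the cores.

**Lemma 3.** *Let $J\subseteq J'$ be sets of links.*

*(a) $\mathcal F_J$ is a cut family. A member of $\mathcal F_J$ contains every core of $J$ that it meets. In particular, the cores of $J$ are pairwise disjoint.*

*(b) Every core of $J'$ contains a core of $J$, and it contains every core of $J$ that it meets. Hence $\nu(J')\le\nu(J)$. If equality holds, inclusion is a bijection between the cores of $J$ and those of $J'$.*

*(c) If $h$ covers $c(h)$ cores of $J$, then $c(h)\le k$ and $c(h)\le g(h)+1$.*

*Proof.* (a) An arc that covers $A\cap B$ or $A\cup B$ also covers $A$ or $B$. For an edge the same holds, and it holds for $A\setminus B$ and $B\setminus A$ as well. So $\mathcal F_J$ is a cut family.

Let $W\in\mathcal F_J$ meet a core $C$. By minimality of $C$ we have $C\setminus W\notin\mathcal F_J$. Hence $C\cap W\in\mathcal F_J$ in both cases, and minimality gives $C\subseteq W$.

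(b) The cores of $J'$ are pairwise disjoint members of $\mathcal F_J$, so this follows from (a).

(c) The covered cores are disjoint and each contains a head of $h$. Also $c(h)\le\nu(J)\le\nu(\emptyset)$. So $c(h)\le k$ by (1).

Suppose that a core of $J+h$ contains a covered core of $J$. It then contains a head of $h$ and is not covered by $h$, so it contains all tails of $h$. At most one core of $J+h$ can do so. Each of the others contains a core of $J$ that $h$ does not cover. Therefore $\nu(J+h)\le1+\nu(J)-c(h)$. ∎

The next lemma underlies the primal-dual method for graphs. It is due to Frank [8] in the directed case and to Williamson, Goemans, Mihail and Vazirani [19] in the undirected case. We include the proofs for completeness.

**Lemma 4.** *Let $I$ be an inclusion-minimal set of links that covers all members of $\mathcal F_J$, and let $d_I(C)$ be the number of links in $I$ that cover $C$. Then*

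$$\sum_{C\text{ core of }J}d_I(C)\le2\nu(J).$$

*Proof.* We may assume $\nu(J)>0$. Every $e\in I$ has a *witness*, that is, a set $W_e\in\mathcal F_J$ covered by $e$ and by no other link of $I$.

In the directed case we even have $d_I(C)\le1$. Suppose that two links $e\ne f$ of $I$ cover $C$. Their witnesses meet $C$ and hence contain it, so $W_e\cup W_f\in\mathcal F_J$. A link of $I$ that covers this union covers $W_e$ or $W_f$, so it is $e$ or $f$, say $e$. Then $e$ has its tail outside $W_f$ and its head in $C\subseteq W_f$. Thus $e$ covers $W_f$, a contradiction.

In the undirected case, choose the witnesses so that $\sum_e|W_e|$ is minimum and, subject to this, $\sum_e|W_e|^2$ is maximum. Suppose that $W_e$ and $W_f$ are neither disjoint nor nested. Then their intersection and union, or else their two differences, form a pair of members of $\mathcal F_J$. Both new sets are covered by $I$, and no edge covers more sets of the new pair than of the old pair. So one new set is a witness for $e$ and the other is a witness for $f$, contradicting our choice.

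The witnesses and $V$ therefore form a tree under inclusion, with root $V$. Assign each vertex to the smallest node of the tree that contains it. Since $e$ covers no witness other than $W_e$, its ends are assigned to $W_e$ and to the parent of $W_e$. By Lemma 3(a), all vertices of a core are assigned to the same node; mark these nodes. Then $\sum_Cd_I(C)$ is at most the sum of the degrees of the marked nodes.

Every minimal witness contains a core and is marked. Hence all unmarked nodes have degree at least 2, except possibly the root, which has degree at least 1. The numbers $\deg-2$ add up to $-2$ over a tree. So the marked nodes, of which there are at most $\nu(J)$, have average degree less than 2. ∎

We now turn to the run of the algorithm. The load of a link grows only while it covers a core, so step 3 ensures that

$$y(e)\le w(h)\qquad\text{for every link $e$ of every hyperedge $h$.} \tag{2}$$

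Every core is covered by some link, so step 5 stops after a finite time. Each hyperedge is bought at most once and anchored at most once, and each link is appended at most once. Hence there are polynomially many steps. If the weights are scaled to integers, then after each step $\tau$ and all $y_S$ are multiples of $1/(b\,|V|!)$, so the numbers have polynomial length. The pruning maintains $\nu(Z)=0$, and thus ALG is a spanning set.

Let $\tau^*$ be the final value of the clock. Call $\theta$ a *growth time* if it lies in the interior of the time interval of an execution of step 5. All but finitely many $\theta\in[0,\tau^*]$ are growth times, and at a growth time none of steps 1–4 applies. Let $J_\theta$ be the list $J$ at growth time $\theta$. For the final $y$ we have

$$Y:=\sum_{S\in\mathcal F}y_S=\int_0^{\tau^*}\nu(J_\theta)\,d\theta. \tag{3}$$

We shall bound $w(\mathrm{ALG})$ in terms of $Y$, and then $Y$ in terms of LP. The following property of step 2 is the key to the first part.

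**Lemma 5.** *Suppose that step 2 buys $h$ because $h$ covers a core $C$ of $J$ with $a(h)\notin C$. Then some core of $J+h$ contains both $C$ and $a(h)$.*

*Proof.* Since $h$ has an anchor, $\tau\ge w(h)$. As $b\ge1$ and step 1 does not apply, $g(h)=0$. By Lemma 3(b), $C$ lies in a core $C'$ of $J+h$. This core contains a head of $h$ and is not covered by $h$, so it contains all tails of $h$. In the undirected case $a(h)$ is a tail, and we are done.

In the directed case, let $J_0\subseteq J$ be the list at the moment when $h$ was anchored, and let $S$ be the core of $J_0$ that contains $a(h)$. At that moment, too, the clock was at least $w(h)$ and step 1 did not apply. So $\nu(J_0+h)=\nu(J_0)$. By Lemma 3(b), some core $W$ of $J_0+h$ contains $S$ and no other core of $J_0$. As before, $W$ contains all tails of $h$.

Thus $C'$ and $W$ intersect, and both belong to $\mathcal F_{J_0}$. It follows that $C'\cap W\in\mathcal F_{J_0}$, so this set contains a core of $J_0$. The only such core inside $W$ is $S$. Hence $a(h)\in S\subseteq C'$. ∎

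**Lemma 6.** $w(\mathrm{ALG})\le(b+3)\,Y$.

*Proof.* Every hyperedge of ALG was bought in step 1, or was bought in step 2, or has a link in $Z$ that was appended in step 3. We bound the three contributions separately.

*Step 1.* A purchase at time $\tau$ costs at most $b\tau$ times the resulting drop of $\nu$. Over the whole run $\nu$ decreases monotonically to 0. By (3), the drops of $\nu$, each multiplied by the time at which it occurs, add up to $Y$. So these purchases cost at most $bY$.

*Step 2.* Let $N(\theta)$ be the number of hyperedges of weight greater than $\theta$ that are bought in step 2. Anchored hyperedges have weight at most $\tau^*$, so $N(\theta)=0$ for $\theta\ge\tau^*$. We claim that

$$N(\theta)\le\nu(J_\theta)\qquad\text{for every growth time }\theta. \tag{4}$$

Follow the run from time $\theta$ on. Let $\mathcal L$ be the family of all sets that have been cores at some moment between time $\theta$ and the present. By Lemma 3(b), a core contains every earlier core that it meets. Hence the maximal members of $\mathcal L$ are pairwise disjoint, and the present cores are among them. Let $m$ be the number of maximal members. Initially $m=\nu(J_\theta)$.

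When $J$ grows, each core of the new list contains a core of the previous list, and that core was a maximal member of $\mathcal L$. So $m$ never increases.

Now let step 2 buy a hyperedge $h$ with $w(h)>\theta$ because of a core $C$. The anchor $a(h)$ was chosen inside a core at a time at least $w(h)>\theta$. It therefore lies in a maximal member $M$ of $\mathcal L$, and $M\ne C$ because $a(h)\notin C$. By Lemma 5, one core of $J+h$ contains $C$ and meets $M$, so it contains both. Thus $m$ decreases, which proves (4).

By (3) and (4), the purchases in step 2 cost

$$\int_0^\infty N(\theta)\,d\theta\le Y.$$

*Step 3.* Let $\theta$ be a growth time. The links in $Z\setminus J_\theta$ cover all members of $\mathcal F_{J_\theta}$. When the pruning examined a link $e\in Z\setminus J_\theta$, all links of $J_\theta$ and all links of the final $Z$ were still present. Since $e$ was kept, some member of $\mathcal F_{J_\theta}$ is covered by no link of $Z\setminus\{e\}$. So $Z\setminus J_\theta$ is inclusion-minimal, and Lemma 4 applies to it. Links of $J_\theta$ cover no core of $J_\theta$, and therefore

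$$\sum_{e\in Z}y(e)=\int_0^{\tau^*}\sum_{C\text{ core of }J_\theta}d_Z(C)\,d\theta\le2Y.$$

A link $e$ of $h$ that was appended in step 3 has $y(e)=w(h)$. So the third contribution is at most $2Y$. ∎

**Lemma 7.** *Every $h\in E$ satisfies $y(h)\le\big(2+H(k)/b\big)\,w(h)$.*

*Proof.* For $j\ge1$, let $\lambda_j$ be the measure of the set of growth times at which $h$ covers at least $j$ cores. By Lemma 3(c),

$$y(h)=\lambda_1+\dots+\lambda_k.$$

Suppose that $h$ covers at least $j\ge2$ cores at a growth time $\theta$. Then $g(h)\ge j-1$ by Lemma 3(c). Since step 1 does not apply, $w(h)>b\,\theta\,(j-1)$. Hence

$$\lambda_j\le\frac{w(h)}{b\,(j-1)}\qquad\text{for }j\ge2. \tag{5}$$

It remains to show that $\lambda_1\le2w(h)$. The times up to $w(h)$ contribute at most $w(h)$. Consider the growth times $\theta>w(h)$ at which $h$ covers a core, and assume that there are any. At these times steps 4 and 2 do not apply, so $h$ has an anchor and the covered core contains $a(h)$.

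By Lemma 3(b), these cores form a chain under inclusion. The largest of them is covered by $h$, so it misses some tail $u$ of $h$. The link of $h$ from $u$ to $a(h)$ then covers every core of the chain. Its load grows at rate 1 at all the times under consideration, so by (2) these times have measure at most $w(h)$. This gives $\lambda_1\le2w(h)$, and the lemma follows with (5). ∎

Finally, let $x$ be an optimum solution of the cut relaxation. Then

$$
\begin{aligned}
w(\mathrm{ALG})&\le(b+3)\sum_{S\in\mathcal F}y_S&&\text{by Lemma 6}\\
&\le(b+3)\sum_{S\in\mathcal F}y_S\sum_{h\text{ covers }S}x_h\;=\;(b+3)\sum_{h\in E}x_h\,y(h)\\
&\le(b+3)\Big(2+\frac{H(k)}{b}\Big)\cdot\mathrm{LP}&&\text{by Lemma 7.}
\end{aligned}
$$

Since $\sqrt{H(k)}\le b\le\sqrt{H(k)}+1$, we have

$$(b+3)\Big(2+\frac{H(k)}{b}\Big)=H(k)+2b+\frac{3H(k)}{b}+6\le H(k)+5\sqrt{H(k)}+8.$$

This completes the proof of Theorem 1. ∎

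## References

1. G. Baudis, C. Gröpl, S. Hougardy, T. Nierhoff, and H. J. Prömel. Approximating minimum spanning sets in hypergraphs and polymatroids. Humboldt-Universität zu Berlin, 2000.
2. G. Călinescu, S. Kapoor, A. Olshevsky, and A. Zelikovsky. Network lifetime and power assignment in ad hoc wireless networks. In *ESA*, 2003.
3. M. Charikar and S. Guha. Improved combinatorial algorithms for facility location problems. *SIAM J. Computing*, 34:803–824, 2005.
4. C. Chekuri and T. Rukkanchanunt. A note on the survivable network design problem. arXiv:1608.02515, 2016.
5. V. Chvátal. A greedy heuristic for the set covering problem. *Math. Oper. Res.*, 4:233–235, 1979.
6. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
7. J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards*, 71B:233–240, 1967.
8. A. Frank. Increasing the rooted connectivity of a digraph by one. *Math. Programming*, 84:565–576, 1999.
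9. Z. Friggstad, J. Könemann, and M. Shadravan. A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs. In *SWAT*, 2016.
10. M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *SODA*, 1994.
11. S. Guha and S. Khuller. Improved methods for approximating node weighted Steiner trees and connected dominating sets. *Information and Computation*, 150:57–74, 1999.
12. S. Guha, A. Moss, J. Naor, and B. Schieber. Efficient recovery from power outage. In *STOC*, 1999.
13. T. Hibi and T. Fujito. Multi-rooted greedy approximation of directed Steiner trees with applications. In *WG*, 2012.
14. P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *Journal of Algorithms*, 19:104–115, 1995.
15. J. Könemann, S. Sadeghian, and L. Sanità. An LMP $O(\log n)$-approximation algorithm for node weighted prize collecting Steiner tree. In *FOCS*, 2013.
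16. Z. Nutov. Approximating minimum power covers of intersecting families and directed edge-connectivity problems. *Theoretical Computer Science*, 411:2502–2512, 2010.
17. Z. Nutov. Approximating Steiner networks with node-weights. *SIAM J. Computing*, 39:3001–3022, 2010.
18. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.
19. D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica*, 15:435–454, 1995.
20. L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
21. L. Zhao, H. Nagamochi, and T. Ibaraki. A primal-dual approximation algorithm for the survivable network design problem in hypergraphs. *Discrete Applied Mathematics*, 126:275–289, 2003.
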